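# ROOT-T INFERENCE IN BOUNDARY-DEPENDENT LIKELIHOOD MODELS WITH AN ARBITRARILY SLOW FIRST STAGE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $(x_t,y_t)$, $t\le T$, are i.i.d. and that, given $x_t=x\in[0,1]^d$, the support of $y_t$ starts at an unknown bounded function $g(x)$. The conditional density is known up to $g(x)$ and an identified finite-dimensional parameter $\phi$. It satisfies differentiability and tail conditions and behaves like $(y-g(x))^{\alpha-1}$ at the boundary. Existing theory for estimating $\phi$ as if $g$ were known requires $\alpha<2$ and a boundary with more than $d$ derivatives. We show that the first stage needs no rate of convergence. It suffices that it is consistent in measure and that, for each $\epsilon>0$, it falls more than $\epsilon$ below $g$ only on a set of probability $o_p(T^{-1/2})$. For design densities bounded above and below, this covers every equicontinuous class of boundaries and the class of all monotone boundaries, in any dimension. Our estimator is $\sqrt T$-consistent and asymptotically normal for every $\alpha>0$. For $\alpha\le2$ it has the influence function of the maximum likelihood estimator that knows $g$. The construction solves an Abel equation to obtain scores that are exactly unbiased over an interval of boundary values.

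The second part of the paper treats optimality. The asymptotic variance equals the local minimax bound over Hölder classes of every order when $\alpha\le4$, and over sufficiently rough Hölder classes when $\alpha>4$. An example shows that $o_p(T^{-1/2})$ cannot be weakened to $O_p(T^{-1/2})$.

# 1 Introduction

*Boundaries as nuisance parameters*

Production frontiers, reservation wages and selection thresholds are endpoints of conditional supports. Economic theory seldom gives their functional form, and often they are not the final object of study. One wants the distribution of inefficiency, its dependence on the environment, the tail index, or an average that involves the boundary. The usual procedure estimates the boundary by a nonparametric extreme regression quantile and then treats the estimate as the truth. This paper asks how much must be known about the boundary for the second stage to be as precise as it would be with a known boundary.

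*Formulation and the Main Results*

Let the density of $y_t$ given $x_t=x$ be $f_z$, with $z=(g(x),x,\phi)$ and

$$f_z(y)=1(y>\gamma)\,(y-\gamma)^{\alpha(x,\phi)-1}\,s(y,z),\qquad z=(\gamma,x,\phi). \tag{1.1}$$

The functions $\alpha$ and $s$ are known, while $g$ and $\phi$ are not. Gamma, Weibull and truncated normal errors have this form. The boundary need not enter as a location shift.

For parametric boundaries the problem is well understood. Smith (1985, 1994) found that estimating the endpoint has no first-order effect on the other parameters in the nonregular range of $\alpha$. Hirano and Porter (2003) and Chernozhukov and Hong (2004) developed efficient inference for densities with a jump.

Chernozhukov (1998, Theorem 11) treated a nonparametric boundary of Hölder order $r$. He showed that maximum likelihood with an estimated boundary is $\sqrt T$-equivalent to maximum likelihood with the true one if

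$$0<\alpha<1\ \text{ and }\ r>d/\alpha,\qquad\text{or}\qquad 1\le\alpha<2\ \text{ and }\ r>d/(2-\alpha). \tag{1.2}$$

This always requires more than $d$ derivatives, and the requirement diverges as $\alpha$ approaches 0 or 2. Drees, Neumeyer and Selk (2019) obtained the same region, with $d=1$, for the residual empirical distribution function. They enlarged it by a bias correction, still with $r>1$. The rates behind (1.2) are the optimal ones for estimating $g$ (Hall and Van Keilegom (2009), Jirak, Meister and Reiß (2014)), so a faster first stage is not available.

We change the second stage instead, and the smoothness requirement disappears. Under i.i.d. sampling and the regularity and identification conditions of section 3, the results are as follows.

1. Let $\hat g$ be consistent in measure, and for each $\epsilon>0$ let $\{x:\hat g(x)<g(x)-\epsilon\}$ have probability $o_p(T^{-1/2})$. Then $\phi$ has a $\sqrt T$-consistent, asymptotically normal estimator for every $\alpha>0$. When $\alpha\le2$, this estimator attains the information bound of the model with known $g$ (Theorem 2).

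2. When $\alpha\le 2$, sample averages that involve the true boundary can be recovered up to $o_p(T^{-1/2})$, provided that the averaged function is mean-square continuous and has a smooth conditional mean (Theorem 3).

3. If the design density is bounded above and below, local minima are a valid first stage for every equicontinuous class of boundaries. The free disposal hull is a valid first stage for all monotone boundaries, including discontinuous ones. The dimension is arbitrary (Corollary 1).

4. The variance cannot be improved over a Hölder class of any order when $\alpha\le4$, nor over a sufficiently rough one when $\alpha>4$ (Theorem 4). The order $o_p(T^{-1/2})$ in the first result is sharp (Theorem 5).

The idea is to use the singularity of the density. We replace the score by a function whose mean is exactly zero for every boundary value below $\hat g(x)+\delta$. Finding such a function amounts to solving an Abel equation. A bias of order $h^j$ across a layer of width $h$ is cancelled by a term of height $h^{j-\alpha}$ on an event of probability $h^\alpha$. This term has variance of order $h^{2j-\alpha}$, which vanishes with $h$ when $2j>\alpha$. Averaging over many widths handles $2j=\alpha$. Only the finitely many orders $j<\alpha/2$ cost any information, and for $\alpha\le2$ no positive order does.

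Exactly unbiased moments are the subject of functional differencing (Bonhomme (2012)). Bonhomme, Jochmans and Weidner (2026) characterize them for families with a common support, where they generally lose information. Orthogonality of a finite order $q$ is obtained by projecting off the scores of Bhattacharyya (1946); see Waterman and Lindsay (1996), Mackey, Syrgkanis and Zadik (2018), and Bonhomme, Jochmans and Weidner (2024). That approach requires the first-stage rate $o(T^{-1/(2q+2)})$. We use both notions. The new point is that, with a moving support, exact unbiasedness on a one-sided interval costs asymptotically no more than orthogonality of the orders below $\alpha/2$.

The use of an envelope lying inside the support comes from Reiß and Selk (2017). They construct unbiased estimators of linear functionals of a univariate boundary, for Poisson data or exponential errors with known intensity. Reiß and Wahl (2019) treat nonlinear functionals in the Poisson model. Our result contrasts with Gaussian mean regression, where a rough regression function rules out $\sqrt T$-consistent estimation of the error variance (Wang, Brown, Cai and Levine (2008), Shen, Gao, Witten and Han (2020)). Our lower bound adapts the random bump priors of those two papers.

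Section 2 constructs the estimators. Section 3 states the assumptions and the result on unbiased moments, and section 4 gives the limit theory. Section 5 treats optimality and section 6 applications. All proofs are in the appendix.

# 2 Construction of the Estimators

Let $\mathcal X=[0,1]^d$, and let $\Phi\subset\mathbb R^k$ be compact and convex with nonempty interior. Boundaries take values in $V=[v_-,v_+]$. The density (1.1) is defined for $\gamma$ in a compact interval $V_1$ whose interior contains $V$. Put

$$Z=V\times\mathcal X\times\Phi,\qquad Z_1=V_1\times\mathcal X\times\Phi .$$

We write $E_z$ for expectation under $f_z$ and $\|\cdot\|$ for the norm of $L_2(\mathbb R,dy)$. When $(x,\phi)$ is fixed, the index $v$ abbreviates $(v,x,\phi)$. On $\{y>\gamma\}$ define

$$\ell_z=\nabla_\phi\ln f_z,\qquad q_{jz}=\frac{\partial_\gamma^jf_z}{f_z},\qquad J(z)=\max\{j\in\mathbb Z_+:2j<\alpha(x,\phi)\}.$$

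Derivatives in $\gamma$ are taken at fixed $y$, and $q_{0z}=1$. Fix an integer $N>\max\alpha$.

A Borel function $m_z(y)$ is an *admissible moment* if it has two properties:

- the map $z\mapsto m_z\sqrt{f_z}$ is continuous from $Z_1$ to $L_2$;
- its mean $\bar m(z)=E_zm_z$ has continuous derivatives $\nabla_\phi\bar m$ and $\partial^i_\gamma\bar m$, $i\le N$, on $Z_1$.

Vectors are treated coordinate by coordinate. Under Assumption 1 below, the score $\ell$ is admissible, with mean zero.

For an admissible $m$, a point $z\in Z$ and a small $\delta>0$, let $\psi^m_{\delta,z}$ solve the convex program

$$\min_\psi\ \sup_{|v-\gamma|\le\delta}E_v(\psi-m_v)^2\quad\text{s.t.}\quad|\psi|\le\delta^{-1/3},\quad E_v\psi=\bar m(v)\ \ \forall v\in V_1,\ v\le\gamma+\delta. \tag{2.1}$$

Let $m^*_z$ solve the program with finitely many constraints

$$\min_\psi\ E_z(\psi-m_z)^2\quad\text{s.t.}\quad E_z[\psi q_{jz}]=\partial_\gamma^j\bar m(z),\quad 0\le j\le J(z). \tag{2.2}$$

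Thus $\ell_z^*$ is the residual from regressing $\ell_z$ on $q_{0z},\dots,q_{J(z)z}$. Also

$$m_z^*=m_z\quad\text{whenever}\quad\alpha(x,\phi)\le2 .$$

Choose integers $n\to\infty$ with $n/T\to0$, a sequence $\delta_T\to0$, and a maximal $T^{-1/2}$-separated subset $\Phi_T$ of $\Phi$. Write $\mathbb E_T$ for the average over $2n<t\le T$. The estimators are constructed as follows.

1. From the observations $t\le n$, compute a first stage $\hat g:\mathcal X\to V$.

2. Let $\{e_i\}$ be dense in the unit ball of $C_0(V\times\mathcal X\times\mathbb R)$, and let $H_i(z)=E_ze_i(\gamma,x,\cdot)$. The pilot $\bar\phi$ minimizes over $\phi'\in\Phi_T$
$$\sum_{i\ge1}2^{-i}\Big|\frac1n\sum_{n<t\le2n}\big\{e_i(\hat g(x_t),x_t,y_t)-H_i(\hat g(x_t),x_t,\phi')\big\}\Big|. \tag{2.3}$$

3. Put $\Psi^m_t(\phi')=\psi^m_{\delta_T,(\hat g(x_t),x_t,\phi')}(y_t)$. Let $\tilde\phi$ minimize $|\mathbb E_T\Psi_t^\ell(\phi')|$ over the points $\phi'\in\Phi_T$ with $|\phi'-\bar\phi|\le2\delta_T$.

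4. With $\hat I=\mathbb E_T\Psi^\ell_t(\tilde\phi)\Psi^\ell_t(\tilde\phi)^\top$, and a generalized inverse if necessary, set
$$\hat\phi=\tilde\phi+\hat I^{-1}\,\mathbb E_T\Psi^\ell_t(\tilde\phi).$$

5. To estimate $\tau=E\,m_{(g(x_t),x_t,\phi)}(y_t)$, let $D^m(z)=\nabla_\phi\bar m(z)-E_z[m_z^*\ell_z]$ and set
$$\hat\tau=\mathbb E_T\Psi_t^m(\tilde\phi)+\big\{\mathbb E_TD^m(\hat g(x_t),x_t,\tilde\phi)\big\}^\top(\hat\phi-\tilde\phi).$$

Any uniformly consistent pilot based on the first $2n$ observations may replace step 2. The grid and the one-step update are Le Cam's device (see van der Vaart (1998, section 5.7)).

# 3 Exactly Unbiased Moment Functions

## 3.1 Main Assumptions and Preliminaries

**Assumption 1** *For $z\in Z_1$, (1.1) is a probability density, and for some $\rho\in(0,1]$ and $C<\infty$ the following hold.*

1. *$0<\alpha<N$, and $\alpha$ and $\nabla_\phi\alpha$ are continuous on $\mathcal X\times\Phi$.*
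2. *$s$ is positive, and $s$ and $\nabla_\phi s$ are continuous, on $\{(y,z):y\ge\gamma\}$.*
3. *For $1\le i\le N$, the derivative $\partial_\gamma^is$ is continuous on $\{(y,z):y>\gamma\}$, and $|\partial_\gamma^is|\le C(y-\gamma)^{\rho-i}$ when $0<y-\gamma\le1$.*
4. $\displaystyle\int_1^\infty\sup_{z\in Z_1}\Big[\Big(|\ell_z|^2+\sum_{0\le j<N/2}q_{jz}^2\Big)f_z\Big](\gamma+u)\,du<\infty$.

**Assumption 2** *The pairs $(x_t,y_t)$ are i.i.d., $x_t$ has law $W$ on $\mathcal X$, and $y_t$ has conditional density $f_{(g(x_t),x_t,\phi)}$. The triple $(\phi,g,W)$ lies in a set $\Theta_T$, with $\phi\in\Phi$ and $g:\mathcal X\to V$ Borel. There is $c>0$ such that, for all $T$, all $(g,W)$ occurring in $\Theta_T$, and all $\phi_1,\phi_2\in\Phi$,*

$$\int\big\|\sqrt{f_{(g(x),x,\phi_1)}}-\sqrt{f_{(g(x),x,\phi_2)}}\big\|^2\,dW(x)\ge c\,|\phi_1-\phi_2|^2. \tag{3.1}$$

The symbols $o_p$ and $O_p$ are understood uniformly over $\Theta_T$.

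**Assumption 3** *The first stage is jointly measurable in $x$ and the data, and for every fixed $\epsilon>0$:*

*(3a)* $W\{x:\hat g(x)>g(x)+\epsilon\}=o_p(1)$,

*(3b)* $W\{x:\hat g(x)<g(x)-\epsilon\}=o_p(T^{-1/2})$.

REMARKS:

(1) Assumption 1 concerns only the parametric family. It holds for additive gamma and Weibull errors whose shape and scale are positive, continuous in $(x,\phi)$, and continuously differentiable in $\phi$. It can ask for more derivatives of $s$ than Chernozhukov (1998) does. Two suffice when $\max\alpha<2$, and they may be unbounded at the boundary.

(2) Condition (3.1) is identification in the model with known $g$. Suppose that the errors are additive, with a law free of $g$, and that the design density is bounded below. Then (3.1) follows by compactness from identifiability and nonsingular Fisher information on $\Phi$.

(3) Assumption 3 holds if $\sup_x|\hat g-g|=o_p(1)$, however slow the convergence. It also holds if $\hat g\ge g$ and $\hat g$ is consistent in measure.

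## 3.2 The Cost of Exact Unbiasedness

Program (2.1) has a continuum of constraints, whereas (2.2) has $J(z)+1$. Their solutions nevertheless agree in the limit.

**Theorem 1** EXACT UNBIASEDNESS. *Let Assumption 1 hold and let $m$ be admissible. For all small $\delta$, program (2.1) has a solution $\psi^m_{\delta,z}(y)$ that is Borel in $(z,y)$. The map $z\mapsto m^*_z\sqrt{f_z}$ is continuous from $Z$ to $L_2$, and*

$$\lim_{\delta\to0}\ \sup_{z\in Z}\ \sup_{|v-\gamma|\le\delta}\big\|\psi^m_{\delta,z}\sqrt{f_{(v,x,\phi)}}-m_z^*\sqrt{f_z}\big\|=0 .$$

REMARKS:

(1) The convergence is uniform across the critical values $\alpha=2,4,\dots$, where $J$ jumps. Program (2.1) does not refer to $J$, so the user need not know which regime applies.

(2) The constraints are one-sided. Those at $v<\gamma-\delta$ can be met by changing $\psi$ on a set that $f_z$ does not charge. Constraints at a fixed distance above $\gamma$ would in general cost information. This explains the asymmetry between (3a) and (3b).

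# 4 Sequential Uses of Boundary Estimates

## 4.1 Estimation of the Likelihood Parameters

Write $z_t=(g(x_t),x_t,\phi)$, and let

$$I_0=E\,\ell_{z_t}(y_t)\ell_{z_t}(y_t)^\top,\qquad I_*=E\,\ell^*_{z_t}(y_t)\ell^*_{z_t}(y_t)^\top .$$

The matrix $I_0$ is the Fisher information when $g$ is known.

**Theorem 2** NO RATE IS NEEDED IN THE FIRST STAGE. *Let Assumptions 1–3 hold. Then the eigenvalues of $I_*$ are bounded away from zero, uniformly over $T$ and $\Theta_T$. There is a deterministic sequence $\delta_T^0\to0$ such that, whenever $\delta_T^0\le\delta_T\to0$,*

$$\sqrt T(\hat\phi-\phi)=I_*^{-1}\frac1{\sqrt T}\sum_{t=1}^T\ell^*_{z_t}(y_t)+o_p(1),\qquad\hat I=I_*+o_p(1), \tag{4.1}$$

*and $\sqrt T\,\hat I^{1/2}(\hat\phi-\phi)\Rightarrow N(0,\mathrm{Id})$ uniformly over $\Theta_T$. If $\alpha(x,\phi)\le2$ for all $x$ at the true $\phi$, then $\ell^*=\ell$ and $I_*=I_0$.*

REMARKS:

(1) For $\alpha\le2$, (4.1) is the usual expansion of the maximum likelihood estimator with known $g$. Whenever that estimator has its usual expansion, it differs from $\hat\phi$ by $o_p(T^{-1/2})$. No condition such as (1.2) is needed.

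(2) The parameter $\phi$ may include the tail index and its dependence on $x$.

(3) The sequence $\delta_T^0$ depends on the model and on the first-stage procedure, but not on the true parameter. It is defined through (A.7).

## 4.2 Averages Involving the Boundary

**Theorem 3** AVERAGES. *Under the conditions of Theorem 2, for every admissible $m$,*

$$\hat\tau=\frac1T\sum_{t=1}^Tm^*_{z_t}(y_t)+\{E\,D^m(z_t)\}^\top(\hat\phi-\phi)+o_p(T^{-1/2}). \tag{4.2}$$

*In particular $\hat\tau-\tau=O_p(T^{-1/2})$. If $\alpha(x,\phi)\le2$ for all $x$, and $m_z(y)=m(y,\gamma,x)$ does not depend on $\phi$, then*

$$\hat\tau=\frac1T\sum_{t=1}^Tm(y_t,g(x_t),x_t)+o_p(T^{-1/2}). \tag{4.3}$$

The choice $m=\gamma$ gives the average boundary. With additive errors whose law is free of $g$, the choices $m=e^{-(y-\gamma)}$ and $m=1(y-\gamma\le u)$ are admissible. They give mean efficiency and the error distribution function at $u$.

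## 4.3 Continuous Boundaries and Monotone Boundaries

Partition $\mathcal X$ into cubes of side $1/\lceil n^{1/(2d)}\rceil$, and let $Q(x)$ be the cube containing $x$. Consider

$$\hat g_1(x)=v_+\wedge\min\{y_t:t\le n,\ x_t\in Q(x)\},\qquad\hat g_2(x)=v_+\wedge\min\{y_t:t\le n,\ x_t\ge x\},$$

where $x_t\ge x$ is coordinatewise and $\min\varnothing=\infty$. The first is the locally constant extreme regression quantile. The second is the free disposal hull estimator of Deprins, Simar and Tulkens (1984).

**Corollary 1** *Let Assumptions 1 and 2 hold, and let every $W$ in $\Theta_T$ have a density between two fixed positive constants. Then Assumption 3 holds, and so do Theorems 2 and 3, in each of the following cases and for every $d$:*

1. *$g$ ranges over a fixed equicontinuous class, and $\hat g=\hat g_1$;*
2. *$g$ ranges over all Borel functions $\mathcal X\to V$ that are nondecreasing in each coordinate, and $\hat g=\hat g_2$.*

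In the second case $\hat g_2\ge g$ almost surely. The estimating equation $\mathbb E_T\Psi_t^\ell(\phi)$ therefore has mean exactly zero in finite samples.

# 5 Optimality

Let $\|\cdot\|_{(r)}$ be the Hölder norm of order $r$ on $\mathcal X$, with $r=1$ meaning the Lipschitz norm.

**Theorem 4** LOCAL MINIMAX BOUND. *Let Assumption 1 hold, and let the data be i.i.d. from (1.1) with a fixed, bounded design density. Fix $\phi_0$ in the interior of $\Phi$ and a continuous $g_0$ with values in the interior of $V$. Suppose that $I_0$ is nonsingular at $(\phi_0,g_0)$, and evaluate $I_*$ there. Put $\bar J=\max_xJ(g_0(x),x,\phi_0)$. Let $r>0$, and if $\bar J\ge2$ suppose that $r<d/(2\bar J)$. Then, for every estimator sequence $\check\phi$, every $a\in\mathbb R^k$ and every $\epsilon>0$,*

$$\lim_{M\to\infty}\liminf_{T\to\infty}\ \sup_{\substack{|\phi-\phi_0|\le M/\sqrt T\\ \|g-g_0\|_{(r)}\le\epsilon}}E_{\phi,g}\Big[M\wedge T\{a^\top(\check\phi-\phi)\}^2\Big]\ \ge\ a^\top I_*^{-1}a .$$

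REMARKS:

(1) Suppose that Theorem 2 applies to a class containing these neighborhoods. Since $I_*$ is continuous, $\hat\phi$ then attains the bound as $\epsilon\to0$.

(2) If $\alpha\le4$, then $\bar J\le1$ and every $r$ is allowed. Knowing that $g$ has any number of derivatives then gives no first-order advantage over knowing a modulus of continuity.

(3) If $g_0$ has continuous, strictly positive partial derivatives, its small Lipschitz neighborhoods consist of monotone functions. So $\hat\phi$ is efficient at such $g_0$ in the monotone class when $\alpha\le4$ or $d>2\bar J$.

(4) We make no optimality claim when $\bar J\ge2$ and $r\ge d/(2\bar J)$.

(5) Consider additive gamma errors with known shape $\alpha$, and let $\phi$ be the logarithm of the scale. At unit scale, $\ell=u-\alpha$ with $u=y-\gamma$, and $q_0,\dots,q_J$ span the polynomials of degree at most $J$ in $1/u$. Hence $u^J\ell^*$ is the monic Laguerre polynomial of degree $J+1$ for the weight $u^{\alpha-2J-1}e^{-u}$. Its squared norm gives

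$$I_*=(J+1)!\,\frac{\Gamma(\alpha-J+1)}{\Gamma(\alpha)} .$$

This equals $\alpha$ on $(0,2]$, $2$ on $(2,4]$, and $6/(\alpha-1)$ on $(4,6]$, while $I_0=\alpha$ throughout.

The next result shows that the one quantitative requirement on the first stage cannot be relaxed.

**Theorem 5** SHARPNESS OF (3b). *Let $y_t=g(x_t)+\phi u_t$, where $x_t$ is uniform on $\mathcal X$ and $u_t$ is standard exponential and independent of $x_t$. Fix $c>0$, and let $\mathcal G_T$ consist of the indicators of Borel sets of measure at most $cT^{-1/2}$. Then no estimator has the expansion in (4.1) at $\phi=1$ uniformly over $g\in\mathcal G_T$.*

Here $\hat g\equiv0$ satisfies (3a), and it satisfies (3b) with $O_p$ in place of $o_p$. If $c$ is replaced by any sequence $c_T\to0$, Theorem 2 applies.

# 6 Economic Applications

*Production frontiers.* Let a single output be $Y_t=G(x_t)/U_t$, where $x_t$ collects inputs and environmental variables. The frontier $G$ depends only on the inputs, is nondecreasing in them, and lies between two positive constants. Suppose that, given all of $x_t$, the inefficiency $U_t$ is $N(\beta_0+x_t^\top\beta,\sigma^2)$ truncated to $[1,\infty)$. This is a version of the two-stage model of Simar and Wilson (2007) in which the truncated normal law also holds conditionally on the inputs.

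Put $y_t=-\ln Y_t$ and $g=-\ln G$, and reflect the input coordinates. This gives (1.1) with $\alpha=1$ and a monotone boundary. Take a compact convex parameter set with $\sigma>0$ and a design density bounded above and below. Corollary 1 then gives estimators of $(\beta_0,\beta,\sigma)$ and of mean efficiency that are first-order equivalent to those based on the unobserved $U_t$, for any number of inputs.

By comparison, Kneip, Simar and Wilson (2015) show that the bias of estimated efficiency scores invalidates the usual central limit theorem in all but the lowest dimensions. They leave the law of inefficiency nonparametric. Our conclusion relies on its parametric form.

*Unknown truncation.* If a variable with a parametric conditional density is observed only above $g(x)$, then (1.1) again holds with $\alpha=1$. This case has an elementary solution: discard the observations below $\hat g(x_t)+\delta$ and use the likelihood truncated at that level. Theorem 1 supplies the counterpart for models in which the density above the new threshold still depends on $g(x)$.

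# 7 Conclusion

For correctly specified likelihoods of the form (1.1), $\sqrt T$ inference requires no smoothness of the boundary and no restriction on the dimension. A consistent first stage with one-sided control of its errors is enough, and no information is lost when $\alpha\le2$. The results are asymptotic. A data-driven choice of $\delta_T$, dependent sampling, and misspecification near the boundary remain to be studied.

# APPENDIX A

## Proofs of Theorems and Lemmas

NOTATION. The letters $C,c'$ denote positive constants that may change from line to line. The inner product of $L_2$ is $\langle\cdot,\cdot\rangle$, and $u=y-\gamma$. Assumption 1 is in force throughout.

**Lemma 1** REGULARITY.

*(i) The maps $z\mapsto\sqrt{f_z}$ and $z\mapsto\ell_z\sqrt{f_z}$ are continuous from $Z_1$ to $L_2$. So is $z\mapsto q_{jz}\sqrt{f_z}$ on $\{\alpha>2j\}$.*

*(ii) If $j\ge1$ and $\alpha>2j$, then $\gamma\mapsto f_z(y)$ is $C^j$ on $V_1$ for each $y$. Moreover $\partial_\gamma^jE_z\psi=E_z[\psi q_{jz}]$ for every bounded $\psi$.*

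*(iii) Uniformly in $z$,*
$$\big\|\sqrt{f_{(\gamma,x,\phi')}}-\sqrt{f_z}-\tfrac12(\phi'-\phi)^\top\ell_z\sqrt{f_z}\big\|=o(|\phi'-\phi|).$$
*Also $E_z\ell_z=0$.*

*(iv) The functions $q_{0z},\dots,q_{J(z)z}$ are linearly independent. If $a^\top\ell_z^*=0$ a.e., then $a^\top\ell_z=0$ a.e.*

PROOF. For $0<u\le1$, Assumption 1 and the Leibniz rule give

$$|\ell_z|\le C(1+|\ln u|),\qquad q_{jz}=(-1)^j(\alpha-1)\cdots(\alpha-j)\,u^{-j}+O(u^{\rho-j}). \tag{A.1}$$

(i) For each fixed $u>0$, the three functions are continuous in $z$. Near a point with index $\alpha_0$, their squares are dominated on $(0,1]$ by $Cu^{\alpha_0-\eta-1}(1+\ln^2u)$ or $Cu^{\alpha_0-\eta-1-2j}$, with $\eta>0$ as small as we wish. On $[1,\infty)$ they are dominated by Assumption 1.4. Dominated convergence and continuity of translation in $L_2$ give (i).

(ii) For $i\le j$, we have $\partial_\gamma^if_z=O(u^{\alpha-1-i})\to0$ as $u\to0$, because $\alpha>2j\ge j+1$. Hence $f_z(y)$ is $C^j$ across $\gamma=y$. By (i), $q_{iz}f_z$ is continuous into $L_1$, so Fubini's theorem justifies differentiation under the integral.

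(iii) Integrate $\nabla_\phi\sqrt{f_z}=\frac12\ell_z\sqrt{f_z}$ along the segment from $\phi$ to $\phi'$ and use the uniform continuity from (i). Differentiating $\|\sqrt{f_z}\|^2=1$ gives $E_z\ell_z=0$ for interior $\phi$, and continuity extends this to $\Phi$.

(iv) For $j\le J(z)$ the leading coefficient in (A.1) is nonzero. A linear combination of the $q_{jz}$ whose highest index is $j\ge1$ therefore grows like $u^{-j}$ at zero. Such a combination is not zero, and by (A.1) it is not $a^\top\ell_z$. So if $a^\top\ell_z$ lies in the span, it is constant, and the constant is zero by (iii). ■

The next lemma uses the classical reduction of a generalized Abel equation to a Volterra equation of the second kind (see Gorenflo and Vessella (1991)). We give the proof because we need the local bound (A.2), uniformly in $(x,\phi)$.

**Lemma 2** ABEL INVERSION. *Fix $(x,\phi)$ and a point $b$ in the interior of $V_1$. Let $P\in C^N(V_1)$ vanish to the right of $b$. There is a bounded function $\chi$, vanishing outside $[\min V_1,b]$, such that $E_v\chi=P(v)$ for all $v\in V_1$, and*

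$$\sup_{[v,b]}|\chi|\le C\,(b-v)^{N-\alpha}\sup_{[v,b]}|P^{(N)}|\qquad\text{for all }v\in V_1,\ v\le b. \tag{A.2}$$

*The constant $C$ does not depend on $x,\phi,b,v$ or $P$.*

PROOF. Put $\beta=N-\alpha$. By compactness, $\alpha$ and $\beta$ are bounded away from zero. For continuous $F$ on $[\min V_1,b]$ let

$$\mathcal AF(v)=\int_v^b(v'-v)^{\beta-1}F(v')\,dv'.$$

This Riemann–Liouville integral is injective. For continuous $\chi$ on $[\min V_1,b]$, extended by zero, the function $v\mapsto E_v\chi$ is continuous. It therefore suffices to solve $\mathcal A(E_\cdot\chi)=\mathcal AP$.

Write $s(y,v)$ for $s(y,(v,x,\phi))$. Fubini's theorem and the substitution $v'=v+\xi(y-v)$ give

$$\mathcal A(E_\cdot\chi)(v)=\int_v^b(y-v)^{N-1}S(y,v)\chi(y)\,dy,$$

where

$$S(y,v)=\int_0^1\xi^{\beta-1}(1-\xi)^{\alpha-1}s\big(y,v+\xi(y-v)\big)\,d\xi .$$

The function $S$ is continuous and positive on $\{v\le y\}$. By compactness, the bound in Assumption 1.3 extends to all $v<y$ in $V_1$. Each derivative in $v$ under the integral brings a factor $1-\xi$, and $y-v'=(1-\xi)(y-v)$. Hence

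$$|\partial_v^iS(y,v)|\le C(y-v)^{\rho-i},\qquad1\le i\le N.$$

Let $K_i=(-\partial_v)^i\{(y-v)^{N-1}S(y,v)\}$. The Leibniz rule shows the following.

- For $i\le N-1$, $K_i$ extends continuously to the diagonal.
- For $i\le N-2$, $K_i$ vanishes on the diagonal.
- The function $\kappa(y):=K_{N-1}(y,y)=(N-1)!\,S(y,y)$ is at least $1/C$.
- $K_N$ is continuous off the diagonal, and $|K_N|\le C(y-v)^{\rho-1}$.

We may therefore differentiate $\mathcal A(E_\cdot\chi)$ a total of $N-1$ times without boundary terms. For the last derivative, use $K_{N-1}(y,v)=\kappa(y)+\int_v^yK_N(y,v')\,dv'$ and Fubini's theorem. It follows that $\mathcal A(E_\cdot\chi)$ is $C^N$, that its derivatives of order below $N$ vanish at $b$, and that

$$(-\partial_v)^N\mathcal A(E_\cdot\chi)(v)=\kappa(v)\chi(v)+\int_v^bK_N(y,v)\chi(y)\,dy .$$

Extend $P$ by zero to the right, so that $\mathcal AP(v)=\int_0^\infty\xi^{\beta-1}P(v+\xi)\,d\xi$. This function is also $C^N$, its derivatives vanish at $b$, and

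$$|(\mathcal AP)^{(N)}(v)|\le\beta^{-1}(b-v)^\beta\sup_{[v,b]}|P^{(N)}|.$$

It remains to find a continuous solution of

$$\kappa(v)\chi(v)+\int_v^bK_N(y,v)\chi(y)\,dy=(-\partial_v)^N\mathcal AP(v). \tag{A.3}$$

The weakly singular integral operator preserves continuity. Equip $C[v,b]$ with the norm $\sup_ye^{-\Lambda(b-y)}|\chi(y)|$. After division by $\kappa$, the operator has norm at most $C\int_0^\infty u^{\rho-1}e^{-\Lambda u}du$. This is at most $1/2$ for a large fixed $\Lambda$, whatever $v$ and $b$ are.

So (A.3) has a solution on $[\min V_1,b]$. Its restriction to $[v,b]$ solves (A.3) on that interval, and the contraction bound there gives (A.2). For $v\ge b$, both $E_v\chi$ and $P(v)$ are zero. ■

PROOF OF THEOREM 1.

*Step 1: existence.* Apply Lemma 2 to $\bar m(\cdot,x,\phi)$ multiplied by a fixed smooth cutoff that equals one up to a point beyond $v_+$ and vanishes near $\max V_1$. The resulting functions are uniformly bounded, so (2.1) is feasible for all $z\in Z$ once $\delta$ is small.

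The ball $\{|\psi|\le\delta^{-1/3}\}$ of $L_\infty(\mathbb R)$ is compact and metrizable in the weak-star topology. By Lemma 1(i), the set of feasible pairs $(z,\psi)$ is closed. The objective is jointly lower semicontinuous, because it is a supremum of squared $L_2$ norms of weakly continuous maps.

A lower semicontinuous function on a closed subset of a product of compact metric spaces, with nonempty sections, has a Borel selection of minimizers (Brown and Purves (1973)). The version $\limsup_{i\to\infty}i\int_y^{y+1/i}\psi^m_{\delta,z}$ of this selection is Borel in $(z,y)$.

*Step 2: a nearly optimal feasible function.* Fix $z_0=(\gamma_0,x_0,\phi_0)\in Z$ and $\epsilon>0$, and put $J=J(z_0)$. Then $J+1\le N$ and $\alpha(x_0,\phi_0)\le2J+2$.

By Lemma 1(i) and (iv), the map $\psi\mapsto(E_{z_0}\psi q_{jz_0})_{j\le J}$ is continuous from $L_2(f_{z_0})$ onto $\mathbb R^{J+1}$. It is therefore also onto when restricted to the dense subspace $C_c(\gamma_0,\infty)$. We can thus choose $\psi^0\in C_c(\gamma_0,\infty)$ that satisfies the constraints of (2.2) at $z_0$ exactly, with

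$$\|(\psi^0-m^*_{z_0})\sqrt{f_{z_0}}\|\le\epsilon .$$

Choose $h_0\le1$ such that $[\gamma_0-4h_0,\gamma_0+4h_0]$ lies in the interior of $V_1$ and to the left of the support of $\psi^0$. Define the bias

$$R_z(v)=E_{(v,x,\phi)}\psi^0-\bar m(v,x,\phi),\qquad v\in V_1,\quad v\le\gamma_0+3h_0 .$$

Its derivatives in $v$ up to order $N$ are jointly continuous in $(v,x,\phi)$, and hence bounded. By the choice of $\psi^0$, $R_{z_0}^{(j)}(\gamma_0)=0$ for $j\le J$.

Fix an integer $L$ and let $h_i=2^{-i}h_0$ for $1\le i\le L$. In the rest of this step, $C$ may depend on $\psi^0$ but not on $L$. Restrict $z$ to a neighborhood of $z_0$, depending on $L$, on which

$$|\gamma-\gamma_0|\le h_0,\qquad\max_{j\le J}|R_z^{(j)}(\gamma)|\le h_L^{J+1},\qquad\max_{i\le L}h_i^{2J+2-\alpha(x,\phi)}\le2 .$$

Taylor's formula for $l\le J$, and boundedness for $l>J$, give

$$|R_z^{(l)}(v)|\le Ch_i^{J+1-l}\qquad\text{for }|v-\gamma|\le2h_i,\quad l\le N,\quad i\le L. \tag{A.4}$$

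Let $\zeta$ be smooth, equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$. Apply Lemma 2 to

$$P_i(v)=R_z(v)\,\zeta\big((v-\gamma)/h_i\big),\qquad b=\gamma+2h_i,$$

and call the solution $\chi_i$. By (A.4), $|P_i^{(N)}|\le Ch_i^{J+1-N}$ on $[\gamma-h_i,\gamma+2h_i]$. So (A.2) gives

$$|\chi_i(y)|\le Ch_i^{J+1-\alpha}\,1(y\le\gamma+2h_i)\qquad\text{for }y\ge\gamma-h_i .$$

Put $\psi=\psi^0-L^{-1}\sum_{i=1}^L\chi_i$. Then $E_v\psi=\bar m(v)$ for all $v\in V_1$ with $v\le\gamma+h_L$. By (A.2) with $v=\min V_1$, $\psi$ is bounded by a constant that depends on $L$ but not on $z$. Thus $\psi$ is feasible in (2.1) for all small $\delta$, throughout the neighborhood.

Let $|v-\gamma|\le h_L$ and $i\le l\le L$. Under $f_v$ we have $y>\gamma-h_L$ a.s., and the event $\{y\le\gamma+2h_l\}$ has probability at most $Ch_l^\alpha$. Therefore

$$E_v|\chi_i\chi_l|\le Ch_i^{J+1-\alpha}h_l^{J+1}=Ch_i^{2J+2-\alpha}(h_l/h_i)^{J+1}\le C\,2^{-(l-i)} .$$

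Summing over $i$ and $l$ gives

$$\sup_{|v-\gamma|\le h_L}E_v(\psi-\psi^0)^2\le C/L. \tag{A.5}$$

*Step 3: convergence along sequences.* Let $\delta_i\to0$, $z_i\to z_0$ and $|v_i-\gamma_i|\le\delta_i$. Put $z_i'=(v_i,x_i,\phi_i)$ and

$$A_i=\psi^m_{\delta_i,z_i}\sqrt{f_{z_i'}},\qquad A=m_{z_0}\sqrt{f_{z_0}},\qquad A^*=m^*_{z_0}\sqrt{f_{z_0}} .$$

Compare the solution of (2.1) with the function of Step 2. By (A.5), admissibility and Lemma 1(i),

$$\limsup_i\|A_i-A\|\le\|A^*-A\|+\epsilon+(C/L)^{1/2}.$$

Letting $L\to\infty$ and then $\epsilon\to0$ gives

$$\limsup_i\|A_i-A\|\le\|A^*-A\|. \tag{A.6}$$

For large $i$ we have $\alpha(x_i,\phi_i)>2J$. By Lemma 1(ii), the constraint in (2.1) may be differentiated $j\le J$ times at $v_i$, from the left if necessary. This gives

$$\langle A_i,q_{jz_i'}\sqrt{f_{z_i'}}\rangle=\partial_\gamma^j\bar m(z_i').$$

The sequence $A_i$ is bounded by (A.6). So Lemma 1(i) implies that $\langle A_i-A^*,q_{jz_0}\sqrt{f_{z_0}}\rangle\to0$ for $j\le J$. By (2.2), $A^*-A$ lies in the span of these $J+1$ functions. Consequently

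$$\|A_i-A\|^2=\|A_i-A^*\|^2+\|A^*-A\|^2+o(1),$$

and (A.6) gives $A_i\to A^*$.

*Step 4: uniformity.* Let $z_i\to z_0$. By Step 3 applied to constant sequences, there are $\delta_i\le1/i$ with

$$\|(\psi^m_{\delta_i,z_i}-m^*_{z_i})\sqrt{f_{z_i}}\|\le1/i .$$

Step 3 applied to $(\delta_i,z_i)$ now shows that $m^*_{z_i}\sqrt{f_{z_i}}\to m^*_{z_0}\sqrt{f_{z_0}}$, which proves continuity. If the uniform convergence failed, compactness of $Z$ and this continuity would produce a sequence contradicting Step 3. ■

**Lemma 3** INFORMATION AND THE PILOT. *Under Assumptions 1–3, the eigenvalues of $I_*$ are bounded away from zero, the variables $|\ell^*_{z_t}(y_t)|^2$ are uniformly integrable, and $\bar\phi-\phi=o_p(1)$.*

PROOF. Let $\mathcal N$ be the set of probability measures $\nu$ on $V\times\mathcal X$ that satisfy (3.1) with $\nu$ in place of the law of $(g(x_t),x_t)$. The integrand in (3.1) is continuous, so $\mathcal N$ is weakly compact.

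By Lemma 1(iii), $\int E_z\ell_z\ell_z^\top d\nu\ge4c\,\mathrm{Id}$ for $\nu\in\mathcal N$ and interior $\phi$. By continuity the same holds on all of $\Phi$. Lemma 1(iv) then shows that $\int E_z\ell_z^*\ell_z^{*\top}d\nu$ is positive definite. By Theorem 1 this matrix is continuous on the compact set $\mathcal N\times\Phi$, which proves the first claim.

The functions $z\mapsto\|(|\ell_z^*|-M)_+\sqrt{f_z}\|$ are continuous on $Z$ and decrease to zero as $M\to\infty$. By Dini's theorem they do so uniformly, which proves the second claim.

By Assumption 3 and sample splitting, $n^{-1}\sum_{n<t\le2n}|\hat g(x_t)-g(x_t)|=o_p(1)$. Each $e_i$ and $H_i$ is bounded by one and uniformly continuous. Hence $\hat g$ may be replaced by $g$ in (2.3), with an error that is $o_p(1)$ uniformly in $\phi'$. Chebyshev's inequality on a finite net of $\Phi$ then shows that (2.3) is uniformly within $o_p(1)$ of

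$$\sum_i2^{-i}\Big|\int\{H_i(\gamma,x,\phi)-H_i(\gamma,x,\phi')\}\,d\nu(\gamma,x)\Big|,$$

where $\nu$ is the law of $(g(x_t),x_t)$.

This expression is continuous on $\mathcal N\times\Phi^2$. It vanishes only if $\phi$ and $\phi'$ induce the same law of $(\gamma,x,y)$, which by (3.1) means $\phi'=\phi$. It is therefore bounded away from zero on $\{|\phi'-\phi|\ge\epsilon\}$. Since $\Phi_T$ becomes dense, the third claim follows. ■

Consider the events

$$\mathcal E_T(\delta)=\Big\{|\bar\phi-\phi|\le\delta,\quad W(\hat g>g+\delta)\le\delta,\quad W(\hat g<g-\delta)\le\delta T^{-1/2}\Big\}. \tag{A.7}$$

They increase with $\delta$. For each fixed $\delta$, their probability tends to one uniformly over $\Theta_T$. A diagonal argument gives a sequence $\delta_T^0\to0$, with $\delta_T^0\ge T^{-1/2}$, such that the same is true of $\mathcal E_T(\delta_T^0)$.

Fix $\delta_T\to0$ with $\delta_T\ge\delta_T^0$, and put $B_T=\delta_T^{-1/3}$. Until the end of the proof of Theorem 3, we condition on the first $2n$ observations and work on $\mathcal E_T(\delta_T)$. Expectations refer to an observation with $t>2n$. We write $m_t^*$ for $m^*_{z_t}(y_t)$.

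**Lemma 4** EXPANSION OF THE MOMENTS. *Let $m$ be admissible, and let $\tau=E\,\bar m(z_t)$. Uniformly over $\Theta_T$, over $\mathcal E_T(\delta_T)$, and over $\phi'\in\Phi$ with $|\phi'-\phi|\le3\delta_T$,*

$$E\{\Psi_t^m(\phi')-m_t^*\}^2=o(1), \tag{A.8}$$

$$E\Psi^m_t(\phi')=\tau+\{ED^m(z_t)\}^\top(\phi'-\phi)+o\big(|\phi'-\phi|+T^{-1/2}\big). \tag{A.9}$$

PROOF. Let $f$ and $f'$ be the densities at $(g(x),x,\phi)$ and $(g(x),x,\phi')$. Regard $\Psi=\Psi^m(\phi')$, $m^*$ and $\ell$ as functions of $(x,y)$.

Where $|\hat g(x)-g(x)|\le\delta_T$, Theorem 1 shows that $\|\Psi\sqrt{f'}-m^*\sqrt f\|\to0$ uniformly. Elsewhere this norm is at most $B_T+C$. The latter set has $W$-measure at most $2\delta_T$, and $B_T^2\delta_T\to0$. By Lemma 1(iii) we also have $\|\Psi(\sqrt f-\sqrt{f'})\|\le CB_T\delta_T\to0$. Hence

$$\Psi\sqrt{f'}-m^*\sqrt f\to0\quad\text{and}\quad\Psi\sqrt f-m^*\sqrt f\to0\qquad\text{in }L_2(dW\,dy). \tag{A.10}$$

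The second statement is (A.8).

By the constraint in (2.1), $\int\Psi f'\,dy=\bar m(g(x),x,\phi')$ whenever $g(x)\le\hat g(x)+\delta_T$. The remaining values of $x$ contribute at most $CB_T\delta_TT^{-1/2}=o(T^{-1/2})$. Thus

$$\iint\Psi f'\,dy\,dW=\tau+\{E\nabla_\phi\bar m(z_t)\}^\top(\phi'-\phi)+o\big(|\phi'-\phi|+T^{-1/2}\big).$$

By (A.10) and Lemma 1(iii),

$$\begin{aligned}\iint\Psi(f-f')\,dy\,dW&=\int\big\langle\Psi\sqrt f+\Psi\sqrt{f'},\ \sqrt f-\sqrt{f'}\big\rangle\,dW\\&=-E[m^*\ell]^\top(\phi'-\phi)+o(|\phi'-\phi|).\end{aligned}$$

Adding the two displays gives (A.9). ■

PROOF OF THEOREM 2. The claim about the eigenvalues is in Lemma 3.

For $m=\ell$ we have $\bar m=0$ and $E[\ell^*\ell^\top]=I_*$. Put $G_T(\phi')=\mathbb E_T\Psi_t^\ell(\phi')$. Lemma 4 gives

$$EG_T(\phi')=-I_*(\phi'-\phi)+o\big(|\phi'-\phi|+T^{-1/2}\big).$$

The coordinates of the summands have bounded variance by (A.8), and they are bounded by $B_T\le T^{1/6}$.

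We first show that $\tilde\phi-\phi=O_p(T^{-1/2})$. All candidates in step 3 of the construction lie within $3\delta_T$ of $\phi$. One of them, $\phi^\circ$, lies within $T^{-1/2}$ of $\phi$. By Chebyshev's inequality,

$$|G_T(\tilde\phi)|\le|G_T(\phi^\circ)|=O_p(T^{-1/2}).$$

Now take a candidate with $|\phi'-\phi|=\lambda T^{-1/2}$ and $\lambda\ge1$. For large $T$, $|EG_T(\phi')|\ge2c_1\lambda T^{-1/2}$ with a fixed $c_1>0$. Bernstein's inequality gives

$$P\big(|G_T(\phi')|\le c_1\lambda T^{-1/2}\big)\le2k\exp\Big\{-\frac{c'\lambda^2}{1+B_T\lambda T^{-1/2}}\Big\}\le2k\,e^{-c'\lambda/2}.$$

At most $Ci^k$ grid points have $\lambda\in[i,i+1)$. Hence, for every integer $M\ge1$,

$$P\big(|\tilde\phi-\phi|\ge MT^{-1/2}\big)\le P\big(|G_T(\phi^\circ)|>c_1MT^{-1/2}\big)+C\sum_{i\ge M}i^ke^{-c'i/2}.$$

The right side tends to zero as $M\to\infty$, uniformly for large $T$. This proves the rate.

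For fixed $M$, the grid points within $MT^{-1/2}$ of $\phi$ form a nonrandom set of bounded cardinality. Apply Lemma 4 and the inequalities of Chebyshev and Markov at each of these points. Since $Em_t^*=\tau$, we obtain for every admissible $m$

$$\mathbb E_T\Psi_t^m(\tilde\phi)=\mathbb E_Tm_t^*+\{ED^m(z_t)\}^\top(\tilde\phi-\phi)+o_p(T^{-1/2}), \tag{A.11}$$

and

$$\mathbb E_T\{\Psi_t^m(\tilde\phi)-m_t^*\}^2=o_p(1).$$

Take $m=\ell$. The last relation and the uniform integrability in Lemma 3 give $\hat I=I_*+o_p(1)$. Substituting (A.11) in the definition of $\hat\phi$ then gives

$$\hat\phi-\phi=I_*^{-1}\mathbb E_T\ell_t^*+o_p(T^{-1/2}).$$

Since $n/T\to0$, the average $\mathbb E_T$ of i.i.d. variables with bounded variance differs from their full-sample average by $o_p(T^{-1/2})$. The event $\mathcal E_T(\delta_T)$ has probability tending to one, so (4.1) holds unconditionally. Uniform integrability gives Lindeberg's condition along every sequence in $\Theta_T$, which proves uniform asymptotic normality. The final statement of the theorem holds because $J=0$ when $\alpha\le2$. ■

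PROOF OF THEOREM 3. By Theorem 1, $D^m$ is continuous on $Z$. So by (A.7), the consistency of $\tilde\phi$ and the law of large numbers,

$$\mathbb E_TD^m(\hat g(x_t),x_t,\tilde\phi)=ED^m(z_t)+o_p(1).$$

Since $\hat\phi-\tilde\phi=O_p(T^{-1/2})$, substituting (A.11) in the definition of $\hat\tau$ gives (4.2).

Suppose that $m$ does not depend on $\phi$. For $z'=(\gamma,x,\phi')$,

$$\bar m(z')-\bar m(z)=\big\langle m\sqrt{f_{z'}}+m\sqrt{f_z},\ \sqrt{f_{z'}}-\sqrt{f_z}\big\rangle .$$

By admissibility and Lemma 1(iii), $\nabla_\phi\bar m(z)=E_z[m\ell_z]$. When $\alpha\le2$ we have $m^*=m$, so $D^m(z_t)=0$. This gives (4.3). ■

PROOF OF COROLLARY 1. Let $h$ be the side of the cubes, and fix $\epsilon>0$. By Assumption 1, the event $\{y_t\le g(x_t)+\epsilon\}$ has conditional probability bounded below by a positive constant. The probability that some cube contains no such observation with $t\le n$ is therefore at most $C\sqrt n\,e^{-c'\sqrt n}$, which tends to zero. Work on the complement of this event.

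In case 1, $\sup|\hat g_1-g|$ is at most $\epsilon$ plus the largest oscillation of $g$ on a cube. By equicontinuity, $\sup|\hat g_1-g|=o_p(1)$.

In case 2, $x_t\ge x$ implies $y_t\ge g(x_t)\ge g(x)$. Thus $\hat g_2\ge g$, and (3b) holds. For almost every $x\in[0,1-2h]^d$, the cube $Q(x)+h\mathbf 1$ lies coordinatewise between $x$ and $x+2h\mathbf 1$. Hence $\hat g_2(x)\le g(x+2h\mathbf 1)+\epsilon$. Cancelling the integrals over the overlap of the two translated domains gives

$$\int_{[0,1-2h]^d}\{g(x+2h\mathbf 1)-g(x)\}\,dx\le2dh\,(v_+-v_-).$$

Therefore $\int_{\mathcal X}(\hat g_2-g)\,dx\le\epsilon+4dh(v_+-v_-)$. Since $\epsilon$ is arbitrary and the design density is bounded, (3a) follows. ■

PROOF OF THEOREM 4. By Lemma 1(iv), $I_*$ is nonsingular. Take $a\ne0$ and put

$$b=\frac{I_*^{-1}a}{a^\top I_*^{-1}a},\qquad\iota=b^\top I_*b=\frac1{a^\top I_*^{-1}a},\qquad\phi_\vartheta=\phi_0+\frac{\vartheta b}{\sqrt T},\quad|\vartheta|\le A .$$

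Note that $a^\top b=1$.

*Step 1: reduction to an information bound.* Fix $\eta>0$. We shall construct priors $\Pi_\vartheta$ on $\{g:\|g-g_0\|_{(r)}\le\epsilon\}$ with the following property. The law of the sample under $\phi_\vartheta$ and $g\sim\Pi_\vartheta$ has Fisher information for $\vartheta$ at most $\iota+2\eta+o(1)$, uniformly in $|\vartheta|\le A$. Its density will be absolutely continuous in $\vartheta$, with a centered score.

Given such priors, apply the van Trees inequality (Gill and Levit (1995)) with the density $A^{-1}\cos^2(\pi\vartheta/2A)$ on $[-A,A]$. It states that the Bayes quadratic risk of any estimator of $\vartheta$ is at least

$$\{\iota+2\eta+o(1)+\pi^2/A^2\}^{-1}.$$

Use the estimator $\sqrt T\,a^\top(\check\phi-\phi_0)$, clipped to $[-A,A]$. Its squared error is at most $4A^2\wedge T\{a^\top(\check\phi-\phi_\vartheta)\}^2$. The same lower bound therefore holds for the supremum in the theorem when $M\ge\max(4A^2,A|b|)$. Letting $A\to\infty$ and $\eta\to0$ gives the result.

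*Step 2: smooth coefficients.* At $z=(g_0(x),x,\phi_0)$ write

$$b^\top\ell^*_z=b^\top\ell_z-\sum_{j=1}^{\bar J}c_j(x)q_{jz},\qquad c_j(x)=0\ \text{ for }j>J(z).$$

There is no constant term, because $\ell_z$ and the $q_{jz}$ with $1\le j\le J(z)$ are centered.

The sets $F_i=\{x:\alpha(x,\phi_0)\ge2J(z)+1/i,\ \max_j|c_j(x)|\le i\}$ increase to $\mathcal X$. Replace $c_j$ by $c_j1_{F_i}$ for a large $i$, using dominated convergence, and then mollify. Since $E_zq_{jz}^2$ is bounded where $\alpha\ge2j+1/(2i)$, we obtain smooth functions $a_j$ and a number $\eta'>0$ such that $a_j$ vanishes outside $\{\alpha(x,\phi_0)\ge2j+\eta'\}$, and

$$\int E_z\Big(b^\top\ell_z-\sum_{j=1}^{\bar J}a_j(x)q_{jz}\Big)^2dW(x)\le\iota+\eta. \tag{A.12}$$

*Step 3: the case $\bar J\le1$.* Let $\Pi_\vartheta$ be the point mass at $g_0-\vartheta T^{-1/2}a_1$, with $a_1=0$ if $\bar J=0$. This function lies in the Hölder neighborhood for large $T$. By Lemma 1, the information converges uniformly in $\vartheta$ to the left side of (A.12).

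*Step 4: the prior when $\bar J\ge2$.* Choose $\kappa$ with $1/d<\kappa<1/(2\bar Jr)$. Partition $\mathcal X$ into cubes $Q$ with side $h=1/\lceil T^\kappa\rceil$ and centers $x_Q$, and put $\sigma=h^r/\ln T$. Then

$$Th^d\to0,\qquad\sqrt T\sigma^{\bar J}\to\infty .$$

Take $\omega_0\in C_c^\infty(0,1)$ and $\omega\in C_c^\infty((0,1)^d)$, both with values in $[0,1]$. Let $\omega_Q$ be $\omega$ rescaled to $Q$. Under $\Pi_\vartheta$, let

$$g=g_0+\sigma\sum_Q\xi_Q\,\omega_Q,$$

where the $\xi_Q$ are independent with densities on $[0,1]$

$$\lambda_{Q\vartheta}(\xi)=1-\frac{\vartheta}{\sqrt T}\sum_{j=1}^{\bar J}a_j(x_Q)\,\sigma^{-j}(-1)^j\omega_0^{(j)}(\xi).$$

These functions integrate to one and converge uniformly to one, so they are densities for large $T$. Also $\|g-g_0\|_{(r)}=O(\sigma h^{-r})\to0$.

*Step 5: the information.* Given the design, the responses in different cubes are independent. Suppose that $Q$ contains $n_Q$ design points. Their responses have joint density

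$$p_Q=\int_0^1F\,\lambda_{Q\vartheta}\,d\xi,\qquad F=\prod_{x_t\in Q}f_{(g_0(x_t)+\sigma\xi\omega_Q(x_t),\,x_t,\,\phi_\vartheta)}(y_t).$$

By Fubini's theorem, $p_Q$ is absolutely continuous in $\vartheta$ for almost all responses, and its score is centered.

If $a_j(x_Q)\ne0$ and $T$ is large, then $\alpha(x,\phi_\vartheta)\ge2j+\eta'/2$ throughout $Q$. By Lemma 1(ii), $F$ is then $C^j$ in $\xi$, and $\partial_\xi^jF=\sigma^jU_jF$ with

$$U_j=\sum_{\sum_ti_t=j}\frac{j!}{\prod_ti_t!}\prod_{x_t\in Q}\omega_Q(x_t)^{i_t}\,q_{i_t}(y_t).$$

Here the scores are evaluated at the parameters appearing in $F$. Under $F$ the factors are independent and have bounded second moments, so $E_FU_j^2\le Cn_Q^{2j}$.

Integrating by parts in $\xi$ gives

$$\sqrt T\,\partial_\vartheta p_Q=\int_0^1S_Q\,F\,\lambda_{Q\vartheta}\,d\xi,\qquad S_Q=\sum_{x_t\in Q}b^\top\ell(y_t)-\frac{\omega_0(\xi)}{\lambda_{Q\vartheta}(\xi)}\sum_ja_j(x_Q)U_j .$$

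By the Cauchy–Schwarz inequality, the information in $Q$ satisfies

$$\mathcal I_Q:=\int\frac{(\partial_\vartheta p_Q)^2}{p_Q}\le\frac1T\int_0^1E_F[S_Q^2]\,\lambda_{Q\vartheta}\,d\xi .$$

The total information is $E\sum_Q\mathcal I_Q$, where the expectation is over the design.

Each $n_Q$ is binomial with mean $O(Th^d)=o(1)$. The cubes with $n_Q\ge2$ therefore contribute at most

$$\frac CT\sum_QE\big[n_Q^{2\bar J}1(n_Q\ge2)\big]\le\frac CT\,h^{-d}(Th^d)^2=o(1).$$

Now let $Q$ contain a single point $x$, so that $U_j=\omega_Q(x)^jq_j$. By Lemma 1(i), uniformly in $x$ and $\vartheta$, and with $z=(g_0(x),x,\phi_0)$,

$$T\mathcal I_Q\le E_z\Big(b^\top\ell_z-\sum_ja_j(x)q_{jz}\Big)^2+C\int_0^1(1-\omega_0)\,d\xi+C\{1-\omega_Q(x)\}+o(1).$$

The constant $C$ does not depend on $\omega_0$ or $\omega$. Sum over these cubes, take expectations, and use (A.12) and the bound on the design density. The total information is at most

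$$\iota+\eta+C\int(1-\omega_0)+C\int(1-\omega)+o(1).$$

Choosing $\omega_0$ and $\omega$ close enough to one in $L_1$ gives the bound required in Step 1. ■

PROOF OF THEOREM 5. At $\phi=1$ the score is $u_t-1$, and $I_*=1$. Suppose that an estimator $\check\phi$ has the expansion uniformly over $\mathcal G_T$. Then $\sqrt T(\check\phi-1)\Rightarrow N(0,1)$ uniformly over $\mathcal G_T$. Under $g=0$,

$$\sqrt T(\check\phi-1)=T^{-1/2}\sum_t(y_t-1)+o_p(1).$$

Put $\epsilon_T=c/(2\sqrt T)$ and $S(y)=e\,1(y>1)-1$. Let $P_T'$ be the i.i.d. law under which $x_t$ is uniform and $y_t$ is independent of $x_t$, with density on $(0,\infty)$

$$(1-\epsilon_T)e^{-y}+\epsilon_Te^{-(y-1)}1(y>1)=e^{-y}\{1+\epsilon_TS(y)\}.$$

Under $g=0$, the function $S$ is bounded and centered, and $E[(y_t-1)S(y_t)]=1$. By Le Cam's third lemma (van der Vaart (1998, chapter 6)), $\sqrt T(\check\phi-1)\Rightarrow N(c/2,1)$ under $P_T'$.

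Now partition $\mathcal X$ into at least $T^3$ equal cubes. Let $g$ equal one on each cube independently with probability $\epsilon_T$, and zero otherwise. By Chebyshev's inequality, $g\in\mathcal G_T$ with probability tending to one. So $\sqrt T(\check\phi-1)\Rightarrow N(0,1)$ under the resulting mixture.

With probability at least $1-1/T$, no two design points share a cube. Given such a design, the mixture coincides with $P_T'$. The two laws are thus within $1/T$ in total variation, which contradicts the two different limits. ■
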